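\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Conditional Vector Quantiles: A Maximal Potential Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Carlier, Chernozhukov
and Galichon on the \emph{conditional vector quantile function} (CVQF). Given
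random vectors $Y$ and $Z$ and a reference law $F_U$ with a density, the theorem
provides a jointly measurable map $Q_{Y\mid Z}(u,z)$ which, for every $z$, is the
unique gradient of a convex function carrying $F_U$ to the law of $Y$ given
$Z=z$. It also provides a vector $U\sim F_U$, independent of $Z$, such that
$Y=Q_{Y\mid Z}(U,Z)$ almost surely. No moments are assumed. Our proof does not
invoke the Brenier--McCann theorem, which it recovers as a special case, and it
uses no cyclical monotonicity, Aleksandrov lemma or measurable selection.
Uniqueness holds because two ordered random variables with the same law are
equal. Measurability holds because the \emph{maximal potential} is upper
semicontinuous in the target law. The vector $U$ is obtained by applying the
quantile map a second time. The support of $F_U$ need not be convex.
\end{abstract}

\section{Introduction}

A scalar outcome $Y$ can always be written as a function of covariates $Z$ and
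of a uniform rank $U$ independent of $Z$, the function being non-decreasing in
the rank. Carlier, Chernozhukov and Galichon \cite{CCG} founded vector quantile
regression on the extension of this fact to outcomes in $\R^d$. Their main
theorem (\cite{CCG}, Theorem 2.1) gives the strong representation
\[
Y=Q_{Y\mid Z}(U,Z),\qquad U\mid Z\sim F_U,
\]
in which $u\longmapsto Q_{Y\mid Z}(u,z)$ is the gradient of a convex function and
is uniquely determined by this requirement. The law of $(Y,Z)$ is arbitrary.

The proof in \cite{CCG} has three layers. McCann's theorem \cite{McCann} gives
existence and uniqueness for each fixed $z$. A measurable selection of optimal
plans, followed by a reconstruction and a Yosida regularization of the
potentials, gives joint measurability in $(u,z)$; this step is written out for
finite second moments and outlined in general. Finally, a coupling lemma of
Dudley and Philipp \cite{DP} produces $U$.

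The contribution of this paper is one elementary argument that replaces all
three layers, the proof of McCann's theorem included. Let $V\sim F_U$ be
independent of $(Y,Z)$, and fix a base point $u_0$. For a law $\nu$ on $\R^d$ we
set
\[
\Phi(u,\nu)=\max\{\varphi(u):\ \varphi\text{ convex},\ \varphi(u_0)=0,\
\nabla\varphi(V)\sim\nu\},\qquad q(u,\nu)=\nabla_u\Phi(u,\nu).
\]
The two objects in the theorem are then given by the formulas
\begin{equation}\label{eq:formulas}
Q_{Y\mid Z}(u,z)=q(u,\nu_z),\qquad U=q(V,\kappa_{Y,Z}),
\end{equation}
where $\nu_z$ is the law of $Y$ given $Z=z$, and $\kappa_{y,z}$ is the law of $V$
given $(Q_{Y\mid Z}(V,Z),Z)=(y,z)$.

Two observations keep the verification short. First, uniqueness without moments
needs no geometry: Young's inequality traps the difference of two potentials
between two random variables with the same law. Second, the compactness lemma
that passes from finitely supported targets to general ones also shows that
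$\Phi$ is upper semicontinuous, so measurability needs no theory of its own. The
construction for finitely supported targets is classical. We give our sources
for it and for the other ingredients in Section~\ref{sec:others}.

\subsection{Plan of the paper}

Section~\ref{sec:cvqf} states the theorem and the three lemmas behind it, and
compares the argument with earlier ones. The Appendix lists the textbook facts
that we use and then gives the proofs in full.

\section{Conditional Vector Quantile Function}\label{sec:cvqf}

\subsection{Conditional Vector Quantiles and the Strong Representation}

Let $(Y,Z)$ be a random vector in $\R^d\times\R^k$, and let $\cZ$ be the support
of $Z$. Fix a regular conditional law $(\nu_z)_{z\in\cZ}$ of $Y$ given $Z$, with
distribution functions $F_{Y\mid Z}(\cdot,z)$. Let $F_U$ be a law on $\R^d$ with
support $\cU$. The probability space carries a vector $V\sim F_U$ independent of
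$(Y,Z)$, as does the product space used in \cite{CCG}. We shall not need the
additional uniform variable provided there.

Our only assumption is the following.

\begin{itemize}
\item[(N$_0$)] \emph{$F_U$ is absolutely continuous with respect to Lebesgue
measure.}
\end{itemize}

Condition (N) of \cite{CCG} is (N$_0$) together with convexity of $\cU$. As
usual, we call a map $T$ a \emph{gradient of a convex function} if there is a
convex $\psi:\R^d\to\R\cup\{+\infty\}$ which, at $F_U$-almost every $u$, is finite
and differentiable with gradient $T(u)$.

\begin{theorem}[\textbf{Existence and Uniqueness of the CVQF}]\label{thm:main}
Assume {\rm(N$_0$)}.

(i) There is a Borel map $Q_{Y\mid Z}:\R^d\times\cZ\to\R^d$ such that, for every
$z\in\cZ$, the map $Q_{Y\mid Z}(\cdot,z)$ is a gradient of a convex function and
$Q_{Y\mid Z}(V,z)\sim\nu_z$, that is,
\[
F_{Y\mid Z}(y,z)=\int 1\{Q_{Y\mid Z}(u,z)\le y\}\,F_U(du),\qquad y\in\R^d.
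\]
For every $z\in\cZ$, any gradient of a convex function that carries $F_U$ to
$\nu_z$ agrees with $Q_{Y\mid Z}(\cdot,z)$ outside an $F_U$-null set.

(ii) There is a random vector $U$ on the same probability space such that
\[
Y=Q_{Y\mid Z}(U,Z)\ \text{ almost surely},\qquad U\mid Z\sim F_U.
\]
\end{theorem}

Under (N), this is Theorem 2.1 of \cite{CCG}. Part (i) holds for every $z$, not
just almost every $z$. The laws $\nu_z$ may be discrete or singular, and neither
they nor $F_U$ need have any moments.

\subsection{Vector Quantiles as Gradients of Maximal Potentials}

Condition (N$_0$) is in force from now on. Let $D$ be the interior of the convex
hull of $\cU$; under (N) it is the interior of $\cU$. The boundary of a convex set
is Lebesgue null, so $V\in D$ almost surely. For a convex function
$\varphi:D\to\R$ we define $\nabla\varphi$ at \emph{every} $u\in D$ as the vector
of right partial derivatives,
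\begin{equation}\label{eq:grad}
\nabla\varphi(u)=\Big(\lim_{n\to\infty}
n\,[\varphi(u+e_i/n)-\varphi(u)]\Big)_{i=1}^d ,
\end{equation}
where $e_1,\dots,e_d$ is the canonical basis. This is a Borel map, and it is the
usual gradient wherever $\varphi$ is differentiable.

Let $\cP$ be the set of laws on $\R^d$, with the topology of weak convergence.
Fix $u_0\in D$. The set of \emph{normalized potentials} of $\nu\in\cP$ is
\[
\cS(\nu)=\{\varphi:D\to\R\ \text{convex}:\ \varphi(u_0)=0,\ \
\nabla\varphi(V)\sim\nu\}.
\]
We shall prove the following three lemmas.

\begin{lemma}[\textbf{Uniqueness}]\label{lem:unique}
If $\varphi,\psi:D\to\R$ are convex and $\nabla\varphi(V)$ and $\nabla\psi(V)$
have the same law, then $\nabla\varphi(V)=\nabla\psi(V)$ almost surely.
\end{lemma}

\begin{lemma}[\textbf{Compactness}]\label{lem:compact}
If $\nu_n\to\nu$ in $\cP$ and $\varphi_n\in\cS(\nu_n)$, then a subsequence of
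$(\varphi_n)$ converges, uniformly on compact subsets of $D$, to an element of
$\cS(\nu)$.
\end{lemma}

\begin{lemma}[\textbf{Existence}]\label{lem:exist}
The set $\cS(\nu)$ is nonempty for every $\nu\in\cP$.
\end{lemma}

Together they yield one quantile map that serves all target laws at once.

\begin{theorem}[\textbf{Maximal Potential}]\label{thm:max}
The maximum
\begin{equation}\label{eq:Phi}
\Phi(u,\nu)=\max_{\varphi\in\cS(\nu)}\varphi(u)
\end{equation}
is attained for all $(u,\nu)\in D\times\cP$. The function $\Phi$ is upper
semicontinuous on $D\times\cP$, and $\Phi(\cdot,\nu)\in\cS(\nu)$ for every $\nu$.
Consequently the map
\[
q(u,\nu)=\nabla_u\Phi(u,\nu)\ \text{ for }u\in D,\qquad
q(u,\nu)=0\ \text{ for }u\notin D,
\]
is Borel on $\R^d\times\cP$, and $q(V,\nu)\sim\nu$ for every $\nu\in\cP$.
\end{theorem}

Theorem~\ref{thm:main} follows by the two substitutions \eqref{eq:formulas}. The
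example and remarks below are not used in the proofs.

\begin{example}[\textbf{Scalar Ranks}]
Let $d=1$ and $F_U=U(0,1)$. Then $q(\cdot,\nu)$ is the right-continuous quantile
function of $\nu$. We may take $\kappa_{y,z}$ uniform on the possibly degenerate
interval $[F_{Y\mid Z}(y-,z),F_{Y\mid Z}(y,z)]$, and \eqref{eq:formulas} becomes
\[
U=(1-V)\,F_{Y\mid Z}(Y-,Z)+V\,F_{Y\mid Z}(Y,Z).
\]
This is the familiar distributional transform; see \cite{Ruschendorf}. \qed
\end{example}

\begin{remark}[\textbf{Monotonicity at Every Interior Point}]
The map $q(\cdot,\nu)$ is monotone on the set where $\Phi(\cdot,\nu)$ is
differentiable. For a version that is monotone on all of $D$, replace $q(u,\nu)$
by $\E[\xi\,h(\xi)]$, where $\xi\sim N(0,I_d)$ and $h(\xi)$ is the one-sided
derivative of $\Phi(\cdot,\nu)$ at $u$ in the direction $\xi$. This expectation is
Borel in $(u,\nu)$ by Fubini's theorem. The function $h$ is the support function
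of the compact convex set $C$ of subgradients at $u$ (\cite{Rockafellar},
Theorem 23.4), so Gaussian integration by parts gives
$\E[\xi\,h(\xi)]=\E\nabla h(\xi)\in C$. A finite monotone extension to the
boundary of $D$ need not exist, as the normal quantile function on $(0,1)$
shows. \qed
\end{remark}

\begin{remark}[\textbf{Role of the Density}]\label{rk:small}
Condition (N$_0$) serves only to make three kinds of sets $F_U$-null: hyperplanes,
boundaries of convex sets, and the sets where a convex function on $D$ is not
differentiable. All have Hausdorff dimension at most $d-1$ (see \cite{AK}). The
same proofs therefore work under the hypothesis of \cite{McCann}, that $F_U$
vanishes on Borel sets of dimension at most $d-1$. \qed
\end{remark}

\subsection{Overview of Other Proofs}\label{sec:others}

The shortest route to Theorem~\ref{thm:main} that we can assemble from earlier
work consists of McCann's proof, a stability theorem for the resulting coupling,
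a disintegration depending measurably on a parameter, and a transfer theorem. We
compare the steps in turn and say what we have borrowed.

\medskip\noindent\textbf{1) Uniqueness.}
With finite second moments, one integrates Young's inequality and reads off the
case of equality. This is the standard argument for Brenier's theorem
\cite{Brenier}, and it also proves Theorem 3.1(ii) of \cite{CCG}. Without moments
the integrals may not exist. In \cite{McCann}, one starts instead from a point
where two gradients differ, and uses a geometric lemma of Aleksandrov and a
nonsmooth implicit function theorem to build a set on which the two image laws
disagree. Later extensions, such as \cite{Figalli} for general costs and
\cite{RSSV} for infinite measures, build on McCann's approach. Our proof of
Lemma~\ref{lem:unique} keeps Young's inequality, but cancels the terms $u^\top y$
pointwise and integrates only a bounded function of what remains. The nearest
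device we know is the truncation of potentials used in \cite{ST} for plans of
finite cost. We are not aware of an earlier proof of McCann's uniqueness
assertion along these lines.

\medskip\noindent\textbf{2) Existence.}
In \cite{McCann}, both laws are discretized, cyclical monotonicity of supports is
shown to survive weak limits of couplings, and a potential is recovered from
Rockafellar's theorem on cyclically monotone sets. We work with potentials from
the start, and we claim no novelty for this idea. Polyhedral functions with
prescribed slopes and cell masses go back to Aleksandrov \cite{Aleksandrov}. The
argument of raising one face at a time belongs to the Aleksandrov--Pogorelov
tradition; see \cite{CKO} for an algorithmic form. Ball \cite{Ball} also obtains
the Brenier map as a limit of polyhedral solutions. The gradient bound in
Lemma~\ref{lem:compact} adapts the usual reason why a monotone operator is locally
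bounded in the interior of its domain \cite{Rockafellar69}. More general
convergence results, which take existence and uniqueness as given, are in
\cite{Segers}.

\medskip\noindent\textbf{3) Measurability.}
Joint measurability of optimal maps is proved in \cite{FGM} by set-valued analysis
and dyadic approximation, and in \cite{Toneian} by uniformization and
disintegration; see also \cite{BM}. These results allow general costs and two
varying marginals. However, they concern minimizers of a cost, and the quadratic
cost need not identify the monotone map when moments are infinite. In that case
one can use the weak continuity of the cyclically monotone coupling
(\cite{Segers}, Theorem 1.1(a)) and then disintegrate with a parameter. Here there
is no coupling to disintegrate. Upper semicontinuity of \eqref{eq:Phi} follows, as
in Berge's maximum theorem, from a lemma that existence already requires.

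\medskip\noindent\textbf{4) Strong representation.}
We follow the usual proof of the transfer theorem (\cite{Kallenberg},
Theorem 6.10), which draws $U$ from a conditional law. That proof needs a jointly
measurable way to sample from a kernel, and $q$ is one.

\appendix

\section{Proofs for Section 2}

Besides basic measure theory and the Arzel\`a--Ascoli theorem, we use the
following textbook facts.

\begin{itemize}
\item[(F1)] A convex subset of $\R^d$ has a Lebesgue-null boundary and the same
interior as its closure. A convex function $\varphi:D\to\R$ is continuous. At
every $u\in D$ it has finite one-sided directional derivatives and at least one
\emph{subgradient}, that is, a vector $y$ with
\begin{equation}\label{eq:subgrad}
\varphi(v)\ge\varphi(u)+y^\top(v-u)\quad\text{for all }v\in D.
\end{equation}
It is differentiable Lebesgue-almost everywhere, and at such points the gradient
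is the only subgradient. See \cite{Rockafellar}, Sections 6, 10, 23 and 25.

\item[(F2)] The space $\cP$ is separable and metrizable, its convergent sequences
are tight, and its Borel $\sigma$-field is generated by the maps
$\nu\longmapsto\nu(A)$, $A$ Borel. Thus a probability kernel is a Borel map into
$\cP$. Regular conditional laws of Euclidean random vectors exist. See
\cite{Kechris}, Section 17, and \cite{Kallenberg}, Theorem 6.3.
\end{itemize}

By (F1) and (N$_0$), for each convex $\varphi:D\to\R$, almost surely
$\nabla\varphi(V)$ is the one and only subgradient of $\varphi$ at $V$.

\subsection{Proof of Lemma \ref{lem:unique}}

Put $A=\nabla\varphi(V)$ and $B=\nabla\psi(V)$. Let
$\varphi^*(y)=\sup_{u\in D}\{u^\top y-\varphi(u)\}$, and define $\psi^*$ likewise.
These functions take values in $\R\cup\{+\infty\}$ and are lower semicontinuous,
hence Borel. By \eqref{eq:subgrad} and the definition of the conjugates, almost
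surely
\begin{align}
\varphi(V)+\varphi^*(A)&=V^\top A\le\psi(V)+\psi^*(A),\label{eq:youngA}\\
\psi(V)+\psi^*(B)&=V^\top B\le\varphi(V)+\varphi^*(B).\label{eq:youngB}
\end{align}
In particular $\varphi^*(A)$ and $\psi^*(B)$ are almost surely finite. So are
$\varphi^*(B)$ and $\psi^*(A)$, because $A$ and $B$ have the same law. Let
$g=\psi^*-\varphi^*$ where both terms are finite, and $g=0$ elsewhere. Then
\eqref{eq:youngA} and \eqref{eq:youngB} give
\begin{equation}\label{eq:sandwich}
g(B)\le\varphi(V)-\psi(V)\le g(A)\quad\text{almost surely}.
\end{equation}
The bounded variable $\arctan g(A)-\arctan g(B)$ is thus nonnegative, and its mean
is zero because $A$ and $B$ have the same law. Hence equality holds almost surely
in \eqref{eq:sandwich}, and therefore in \eqref{eq:youngA}. But
$V^\top A=\psi(V)+\psi^*(A)$ says that $A$ is a subgradient of $\psi$ at $V$. So
$A=B$ almost surely. \qed

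\subsection{Proof of Lemma \ref{lem:compact}}

We first show that the subgradients of all the $\varphi_n$ at the points of a
compact set $K\subset D$ form a bounded set. Otherwise there are indices $n_j$,
not necessarily distinct, points $u_j\in K$, and subgradients $y_j$ of
$\varphi_{n_j}$ at $u_j$, for $j\ge1$, such that
\[
\|y_j\|\to\infty,\qquad u_j\to u\in K,\qquad y_j/\|y_j\|\to\theta,\quad
\|\theta\|=1.
\]
Adding the inequalities \eqref{eq:subgrad} for $\varphi_{n_j}$ at $u_j$ and at $V$
gives
\[
\frac{y_j^\top(V-u_j)}{\|y_j\|}\le
\frac{\nabla\varphi_{n_j}(V)^\top(V-u_j)}{\|y_j\|}\quad\text{almost surely}.
\]
The left side tends to $\theta^\top(V-u)$. The right side tends to zero in
probability, because the laws $\nu_n$ of the vectors $\nabla\varphi_n(V)$ are
tight. So the closed half-space $\{v:\theta^\top(v-u)\le0\}$ has $F_U$-measure
one. It then contains $\cU$, and hence $D$. This is impossible, since $D$ is a
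neighborhood of $u$.

By this bound and \eqref{eq:subgrad}, the $\varphi_n$ have a common Lipschitz
constant on each compact subset of $D$. They also vanish at $u_0$. By the
Arzel\`a--Ascoli theorem we may pass to a subsequence converging uniformly on
compact subsets of $D$. Its limit $\varphi$ is convex, and $\varphi(u_0)=0$.

Let $u$ be a point at which $\varphi$ and all the $\varphi_n$ are differentiable.
The sequence $\nabla\varphi_n(u)$ is bounded. Passing to the limit in
\eqref{eq:subgrad} shows that each of its cluster points is a subgradient of
$\varphi$ at $u$, and so equals $\nabla\varphi(u)$. Therefore
$\nabla\varphi_n(V)\to\nabla\varphi(V)$ almost surely, and
$\nabla\varphi(V)\sim\nu$. \qed

\subsection{Proof of Lemma \ref{lem:exist}}

Every random vector is a pointwise limit of vectors taking finitely many values,
so finitely supported laws are dense in $\cP$. By Lemma~\ref{lem:compact} it is
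enough to treat $\nu=\sum_{i=0}^m w_i\delta_{y_i}$, with distinct points $y_i$ and
weights $w_i>0$. If $m=0$, an affine function will do. Otherwise set $a_0=0$ and,
for $a=(a_1,\dots,a_m)\in\R^m$, define
\[
\varphi_a(u)=\max_{0\le i\le m}\{u^\top y_i+a_i\},\qquad
G_i(a)=\Prob(\nabla\varphi_a(V)=y_i).
\]
Ties in the maximum occur only on finitely many hyperplanes. So almost surely a
single index attains the maximum at $V$, and $G_i(a)$ is the probability that this
index is $i$. It follows that $\sum_{i=0}^mG_i=1$, that each $G_i$ is continuous
(by bounded convergence), and that $G_i$ is non-increasing in $a_j$ for $j\ne i$.

Consider the closed set
\[
H=\{a\in\R^m:\ G_i(a)\le w_i\ \text{ for }i=1,\dots,m\}.
\]
Comparing the index $i\ge1$ with the index $0$ gives
\[
G_i(a)\le\Prob\big(V^\top(y_0-y_i)\le a_i\big),\qquad
G_0(a)\le\Prob\big(V^\top(y_0-y_i)\ge a_i\big).
\]
By the first bound, $H$ contains every $a$ whose coordinates are all sufficiently
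negative. By the second, each coordinate is bounded above on $H$, because
$G_0\ge w_0>0$ there. Hence $a_1+\dots+a_m$ has compact upper level sets in $H$
and attains its maximum at some $a\in H$.

If $G_i(a)<w_i$ for some $i\ge1$, a small increase of $a_i$ preserves this
inequality and increases no other $G_j$, which contradicts maximality. So
$G_i(a)=w_i$ for all $i\ge1$, and then also for $i=0$. Thus the restriction of
$\varphi_a-\varphi_a(u_0)$ to $D$ belongs to $\cS(\nu)$. \qed

\subsection{Proof of Theorem \ref{thm:max}}

The set $\cS(\nu)$ is nonempty by Lemma~\ref{lem:exist}. Applying
Lemma~\ref{lem:compact} with $\nu_n=\nu$ to a maximizing sequence shows that the
maximum \eqref{eq:Phi} is attained. So $\Phi(\cdot,\nu)$ is finite, convex, and
zero at $u_0$.

Let $(u_n,\nu_n)\to(u,\nu)$ in $D\times\cP$, and choose $\varphi_n\in\cS(\nu_n)$
with $\varphi_n(u_n)=\Phi(u_n,\nu_n)$. By Lemma~\ref{lem:compact}, every
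subsequence has a further subsequence along which $\varphi_n$ converges, uniformly
on compact sets, to some $\varphi\in\cS(\nu)$. Along it,
\[
\Phi(u_n,\nu_n)=\varphi_n(u_n)\to\varphi(u)\le\Phi(u,\nu).
\]
Thus $\Phi$ is upper semicontinuous, hence Borel. By \eqref{eq:grad}, $q$ is Borel
too.

It remains to show that $q(V,\nu)\sim\nu$. Fix $\psi\in\cS(\nu)$, and let $\Gamma$
be the support in $D\times\R^d$ of the law of $(V,\nabla\psi(V))$. For any
$\varphi\in\cS(\nu)$, the pairs $(u,y)$ satisfying \eqref{eq:subgrad} form a
relatively closed subset of $D\times\R^d$. By Lemma~\ref{lem:unique} this subset
contains $(V,\nabla\psi(V))$ almost surely, so it contains $\Gamma$. Taking the
maximum over $\varphi\in\cS(\nu)$ on both sides of \eqref{eq:subgrad}, we obtain
\[
\Phi(v,\nu)\ge\Phi(u,\nu)+y^\top(v-u)\quad\text{for all }(u,y)\in\Gamma,\ v\in D.
\]
So $\nabla\psi(V)$ is almost surely a subgradient of $\Phi(\cdot,\nu)$ at $V$.
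Hence $q(V,\nu)=\nabla\psi(V)$ almost surely, and this vector has law $\nu$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

For part (i), put $Q_{Y\mid Z}(u,z)=q(u,\nu_z)$. This map is Borel by
Theorem~\ref{thm:max} and (F2). For every $z$ it carries $F_U$ to $\nu_z$, and it
is $F_U$-almost everywhere the gradient of the convex function
$\Phi(\cdot,\nu_z)$, extended by $+\infty$ outside $D$.

Suppose that the gradient of another convex function
$\psi:\R^d\to\R\cup\{+\infty\}$ carries $F_U$ to $\nu_z$. The convex set
$\{\psi<\infty\}$ has full $F_U$-measure, so its closure contains the convex hull
of $\cU$. By (F1) its interior contains $D$. Lemma~\ref{lem:unique} therefore
applies, and gives $\nabla\psi=Q_{Y\mid Z}(\cdot,z)$ outside an $F_U$-null set.

For part (ii), let $W$ be any random vector independent of $V$, and let
$w\longmapsto\lambda_w\in\cP$ be a kernel. By Theorem~\ref{thm:max} and Fubini's
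theorem,
\begin{equation}\label{eq:sample}
\text{the conditional law of }q(V,\lambda_W)\text{ given }W\text{ is }\lambda_W.
\end{equation}
Set $Y'=q(V,\nu_Z)$. By \eqref{eq:sample} with $W=Z$, the pairs $(Y',Z)$ and
$(Y,Z)$ have the same law. Let $\kappa_{y,z}$ be a regular conditional law of $V$
given $(Y',Z)=(y,z)$, and set
\[
U=q(V,\kappa_{Y,Z}).
\]
By \eqref{eq:sample} with $W=(Y,Z)$, the same kernel $\kappa$ is the conditional
law of $U$ given $(Y,Z)$. Hence $(U,Y,Z)$ has the law of $(V,Y',Z)$. In the latter
triple $V\mid Z\sim F_U$, and the Borel relation $Y'=Q_{Y\mid Z}(V,Z)$ holds. It
follows that $U\mid Z\sim F_U$ and that $Y=Q_{Y\mid Z}(U,Z)$ almost surely. \qed

\begin{thebibliography}{99}

\bibitem{Aleksandrov} Aleksandrov, A. D. (2005). \emph{Convex Polyhedra}.
Springer, Berlin. Russian original, 1950.

\bibitem{AK} Anderson, R. D. and Klee, V. L. (1952). Convex functions and upper
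semi-continuous collections. \emph{Duke Math. J.} \textbf{19} 349--357.

\bibitem{Ball} Ball, K. (2004). An elementary introduction to monotone
transportation. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes
in Math. \textbf{1850} 41--52. Springer, Berlin.

\bibitem{BM} Bogachev, V. I. and Malofeev, I. I. (2019). Kantorovich problems and
conditional measures depending on a parameter. arXiv:1904.03642.

\bibitem{Brenier} Brenier, Y. (1991). Polar factorization and monotone
rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}
\textbf{44} 375--417.

\bibitem{CKO} Caffarelli, L. A., Kochengin, S. A. and Oliker, V. I. (1999). On the
numerical solution of the problem of reflector design with given far-field
scattering data. \emph{Contemp. Math.} \textbf{226} 13--32.

\bibitem{CCG} Carlier, G., Chernozhukov, V. and Galichon, A. (2016). Vector
quantile regression: an optimal transport approach. \emph{Ann. Statist.}
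\textbf{44} 1165--1192. arXiv:1406.4643.

\bibitem{DP} Dudley, R. M. and Philipp, W. (1983). Invariance principles for sums
of Banach space valued random elements and empirical processes. \emph{Z. Wahrsch.
Verw. Gebiete} \textbf{62} 509--552.

\bibitem{Figalli} Figalli, A. (2007). Existence, uniqueness, and regularity of
optimal transport maps. \emph{SIAM J. Math. Anal.} \textbf{39} 126--137.

\bibitem{FGM} Fontbona, J., Gu\'erin, H. and M\'el\'eard, S. (2010). Measurability
of optimal transportation and strong coupling of martingale measures.
\emph{Electron. Commun. Probab.} \textbf{15} 124--133. arXiv:0809.1111.

\bibitem{Kallenberg} Kallenberg, O. (2002). \emph{Foundations of Modern
Probability}, 2nd ed. Springer, New York.

\bibitem{Kechris} Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}.
Springer, New York.

\bibitem{McCann} McCann, R. J. (1995). Existence and uniqueness of monotone
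measure-preserving maps. \emph{Duke Math. J.} \textbf{80} 309--323.

\bibitem{RSSV} Reber, A., Sabourin, A., Segers, J. and de Valk, C. (2026).
Zero-couplings of infinite measures with cyclically monotone support and
multivariate regular variation. arXiv:2605.10491.

\bibitem{Rockafellar69} Rockafellar, R. T. (1969). Local boundedness of nonlinear,
monotone operators. \emph{Michigan Math. J.} \textbf{16} 397--407.

\bibitem{Rockafellar} Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton
Univ. Press, Princeton.

\bibitem{Ruschendorf} R\"uschendorf, L. (2009). On the distributional transform,
Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann.
Inference} \textbf{139} 3921--3927.

\bibitem{ST} Schachermayer, W. and Teichmann, J. (2009). Characterization of
optimal transport plans for the Monge--Kantorovich problem. \emph{Proc. Amer.
Math. Soc.} \textbf{137} 519--529.

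\bibitem{Segers} Segers, J. (2022). Graphical and uniform consistency of estimated
optimal transport plans. arXiv:2208.02508.

\bibitem{Toneian} Toneian, D. (2026). Measurable universality and selection in
optimal transport. arXiv:2611.37551.

\end{thebibliography}

\end{document}
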